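# Submodular cover with many flow-cost inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Ilan, Kortsarz and Peleg gave a logarithmic ratio approximation for choosing a cheapest set of suppliers from which a flow can meet given demands and one flow-cost inequality. We ask what further inequalities cost. For integer data and real-valued flows, we give a deterministic polynomial time algorithm that satisfies $k$ flow-cost inequalities exactly and has ratio $O(k+\log N)$, where $N$ is the total demand. Thus logarithmically many inequalities can be added without changing the order of the ratio. The result follows from a general theorem on covers whose $k$ constraints combine to a submodular constraint under every nonnegative weighting: a ratio $\rho$ for the combined constraints yields a ratio $\rho+O(k+\log\rho)$ for all $k$ together. Both terms of $O(k+\log N)$ are necessary, the second unless P = NP, and the first unless Clique has a randomized fixed-parameter algorithm.

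*Keywords:* Greedy approximation; Submodular covers; Side constraints; Facility location

## 1. Introduction

Wolsey [14] proved that the greedy algorithm has a logarithmic ratio on submodular cover problems. Bar-Ilan, Kortsarz and Peleg [2] applied his theorem twice in succession to a class of programs called $ILP^c$. The first phase buys suppliers until a flow meeting the demands exists. The second buys more until such a flow also obeys a bound on its cost. The ratio is $O(\log m+\log M)$, where $m$ is the number of rows and $M$ is the largest number in the input.

A flow may consume several resources, such as money, delay, and the capacity of links shared by different commodities. This suggests allowing $k$ flow-cost inequalities in place of one.

One cannot simply add a greedy phase for each new inequality. Consider one client of unit demand and three suppliers $o,u,w$, whose arcs to the client have cost vectors $(1,2)$, $(2,0)$ and $(0,2)$. Bound the first cost by 1 and minimize the second. The minimum is 2 for each of $\{o\}$, $\{o,u\}$ and $\{o,w\}$, but it is 1 for $\{o,u,w\}$. So the function that a third phase would use is not submodular.

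Nor is this an instance of covering several submodular constraints, as studied in [1, 5]. Those constraints are satisfied separately, whereas here a single flow must satisfy all the inequalities. Multi-budgeted versions of polynomially solvable problems are treated in [9]. We know of no earlier approximation algorithm for $ILP^c$ with $k\ge2$ exact inequalities.

Standard tools lose a factor of order $k$. One solves the problem for various weighted sums of the inequalities, finds a feasible convex combination of $k+1$ of the solutions, and buys all of them. Our main result is that the loss can be made *additive*. The idea is to buy only the heaviest few solutions in the combination. If these leave a deficit for some weighted sum, then one of the other solutions must overshoot that sum by a comparable amount. An overshooting solution makes the greedy algorithm finish early, so the next convex combination consists of much cheaper solutions, and we repeat.

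Section 3 analyzes the greedy algorithm in the presence of an overshooting solution, and deduces the ratio $2\ln N+5$ for one inequality. Here $N$ is the total demand, so $N\le mM$. Section 4 proves the general additive theorem and obtains the ratio
$$2\ln N+6\ln(2\ln N+5)+25k+33$$
for $k$ inequalities and real-valued flows. It also shows that $k$ cannot be replaced by $o(k)$, unless Clique has a randomized fixed-parameter algorithm. Section 5 gives applications to center selection, capacitated facility location and matroids.

## 2. Preliminaries

### 2.1. Framework

Let $\mathcal U=\{1,\dots,n\}$, with positive integer costs $c_i$, and write $c(S)=\sum_{i\in S}c_i$. Let $\Lambda=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \sum_t\lambda_t=1\}$.

**Definition 2.1.** A function $D:2^{\mathcal U}\to\mathbb R$ is a *deficit function* if $-D$ is nondecreasing and submodular.

A deficit function satisfies, for all $S$ and $T$,
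$$\sum_{i\in T\setminus S}\bigl(D(S)-D(S\cup\{i\})\bigr)\ \ge\ D(S)-D(S\cup T)\ \ge\ D(S)-D(T).\tag{1}$$
The *greedy algorithm* for $D$ starts from $S=\emptyset$. While $D(S)>0$, it adds an element maximizing $(D(S)-D(S\cup\{i\}))/c_i$.

**Definition 2.2.** A *$k$-dimensional cover system* assigns to each $S\subseteq\mathcal U$ a polytope $K(S)\subseteq[-W,W]^k$, possibly empty, with integral vertices. For $\lambda\in\Lambda$ put
$$D_\lambda(S)=\min\{\lambda\cdot v: v\in K(S)\},$$
with value $+\infty$ if $K(S)$ is empty. We require the following.

1. If $K(Y)\ne\emptyset$, then $T\mapsto D_\lambda(Y\cup T)$ is a (finite) deficit function for every $\lambda\in\Lambda$.
2. Given $S$ and a rational $\lambda$, a minimizing vertex of $K(S)$ can be found, or emptiness detected, in polynomial time.

A set $S$ is *feasible* if $K(S)$ contains a vector $v\le0$. The goal is a feasible set of minimum cost.

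Here $W$ is a positive integer, and both $k$ and $\log W$ count toward the input length. By the minimax theorem,
$$S\text{ is feasible}\iff D_\lambda(S)\le0\ \text{ for all }\lambda\in\Lambda.\tag{2}$$
The *$\lambda$-problem* asks for a cheapest $S$ with $D_\lambda(S)\le0$, for one given rational $\lambda$.

### 2.2. The family $ILP^c_k$ of programs

The programs of $ILP^c_k$ have the form
$$\begin{aligned}
\min\quad&\sum_i c_ix_i\\
\text{s.t.}\quad&\sum_i a_ix_i+By\ge b,\\
&\sum_e l_{te}y_e\le\alpha_t+\sum_i r_{ti}x_i\qquad\text{for }1\le t\le k,\\
&x_i\in\{0,1\},\quad 0\le y_e\le\gamma_e .
\end{aligned}$$
Here $B$ is the incidence matrix of a directed graph on $m$ vertices. The column of an arc has $+1$ at its head and $-1$ at its tail. The vector $a_i\in\mathbb Z^m$ is the supply provided by element $i$. All data are integers, and all except the $\alpha_t$ are nonnegative. The variables $y_e$ are real. The case $k=1$ is the class $ILP^c$ of [2].

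Let $N=\max\{1,\sum_v b_v\}$ and $a(S)=\sum_{i\in S}a_i$. Define
$$P(S)=\{y: 0\le y\le\gamma,\ a(S)+By\ge b\}.$$
This polytope is integral, since $B$ is totally unimodular. For arc costs $w$, let $\varphi(S)=\min\{w\cdot y:y\in P(S)\}$.

**Lemma 2.3** (cf. [2]). *If $P(Y)\ne\emptyset$, then $T\mapsto\varphi(Y\cup T)$ is a deficit function. This holds for any signs of $b$ and $w$.*

A short proof is given in Appendix A.1.

Let $K(S)$ be the image of $P(S)$ under the map
$$y\mapsto\Bigl(\sum_e l_{te}y_e-\alpha_t-\sum_{i\in S}r_{ti}\Bigr)_{t=1}^k.$$
With $w=\sum_t\lambda_tl_t$, the value $D_\lambda(S)$ is $\varphi(S)$ minus a nondecreasing modular function, and it is found by a minimum cost flow computation. Hence every program of $ILP^c_k$ is a $k$-dimensional cover system. After clearing denominators, each of its $\lambda$-problems is a program of $ILP^c_1$ with the same $N$.

**Lemma 2.4.** *Let $w\ge0$ and $P(\mathcal U)\neq\emptyset$. There are an integral $y\in P(\mathcal U)$ of cost $\varphi(\mathcal U)$ and an integral vector $0\le s\le a(\mathcal U)$ with $s+By\ge b$ and $\sum_v s_v\le N$. In particular, some set $Z$ of at most $N$ elements has $\varphi(Z)=\varphi(\mathcal U)$.*

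**Proof.** Decompose an integral optimal flow into cycles and unit paths, allowing paths with no arcs. Each path carries one unit of supply either to a unit of demand or to a surplus. Keep only the paths that end in a unit of demand. This does not increase the cost. Let $s$ count their starting points, and let $Z$ contain a provider for each of these units. □

## 3. The greedy algorithm with an overshooting solution

Wolsey's bound depends on the ratio between the initial deficit and the smallest positive one. The following variant replaces that ratio by a measure of how far some set goes below zero. The algorithm need not know this set.

**Lemma 3.1.** *Let $D$ be a deficit function with $\Delta=D(\emptyset)>0$, and let $c_i\le C$ for all $i$. Let $\ell\ge1\ge\theta>0$. Suppose there are sets $O$ and $Z$ with*
$$c(O)\le C,\quad D(O)\le0,\qquad c(Z)\le\ell C,\quad D(Z)\le-\theta\Delta.$$
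*Then the greedy algorithm reaches $D(S)\le0$ with $c(S)\le(2+\ln(\ell/\theta))\,C$.*

**Proof.** Suppose the current deficit is $d>0$. Applying (1) to $O$ and to $Z$ shows that the best element reduces the deficit by at least $\max\{d,\theta\Delta/\ell\}/C$ per unit of cost. A step from $d$ to $d'>0$ therefore costs at most $C\int_{d'}^{d}dz/\max\{z,\theta\Delta/\ell\}$. All steps but the last cost at most
$$C\int_0^\Delta\frac{dz}{\max\{z,\theta\Delta/\ell\}}=C\bigl(1+\ln(\ell/\theta)\bigr)$$
in total, and the last costs at most $C$. □

The weights $\lambda$ in Section 4 may have many bits, so we need a ratio for $ILP^c_1$ that does not depend on the arc costs. Chrobak et al. [6] obtain such a ratio for uncapacitated medians. They come within a factor $1+1/n$ of the cost bound and close the gap with one more center. We combine that idea with a price for renting supply, which limits the initial deficit.

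**Theorem 3.2.** *$ILP^c_1$ has a deterministic polynomial time approximation algorithm with ratio $2\ln N+5$.*

**Proof.** Write the inequality as $w\cdot y\le\alpha+r(S)$. Assume that $\emptyset$ is infeasible. Let $O$ be optimal and let $C=c(O)$. We make two guesses, trying all possibilities and keeping the cheapest feasible result.

First, guess the largest cost of an element of $O$, and delete all costlier elements from $\mathcal U$. Now $c_i\le C$ for all $i$.

Second, sort the elements by nonincreasing $r_i/c_i$, and guess the shortest prefix $R$ with $c(R)\ge C$. Then $c(R)\le2C$ and $r(R)\ge r(O)$. Put $U=\alpha+r(R)$, so that $\varphi(O)\le U$. Guesses with $\varphi(\mathcal U)>U$ are discarded. It suffices to find a cheap $S$ with $\varphi(S)\le U$, since $S\cup R$ is then feasible.

Let $\sigma=U+\frac12-\varphi(\mathcal U)>0$, and modify the network as follows.

- For each element $i$ and vertex $v$, add a vertex $(i,v)$ with an arc to $v$ of cost 0 and capacity $a_{iv}$. Element $i$ now delivers its $a_{iv}$ units at $(i,v)$ instead of $v$.
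- Add a vertex with a permanent supply of $N$ units. Join it to every $(i,v)$ by a *rental arc* of capacity $N$ and cost $2\sigma$.

Let $h(S)$ be the minimum flow cost in this network. Clearly $h(S)\le\varphi(S)$. Renting the supply $s$ of Lemma 2.4 gives $h(\emptyset)\le\varphi(\mathcal U)+2\sigma N$. By Lemma 2.3,
$$D(S)=h(S)-U-\tfrac12$$
is a deficit function, and $\Delta=D(\emptyset)\le2\sigma N$.

We claim that $D(S)\le0$ implies $\varphi(S)\le U$. Take an integral flow attaining $h(S)$. Its restriction to the original arcs lies in $P(\mathcal U)$. If it rented even one unit, its cost would be at least $\varphi(\mathcal U)+2\sigma>U+\frac12$. So it rents nothing, and its restriction lies in $P(S)$. The cost of the restriction is an integer not exceeding $U+\frac12$, which proves the claim.

If $\Delta\le0$, take $S=\emptyset$. Otherwise run the greedy algorithm on $D$. We have $D(O)\le0$. The set $Z$ of Lemma 2.4 has $c(Z)\le NC$ and $D(Z)\le-\sigma\le-\Delta/(2N)$. Lemma 3.1 gives $c(S)\le(2+\ln(2N^2))C$, and so $c(S\cup R)\le(2\ln N+5)C$. □

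## 4. Multi-phase algorithms for $k$ inequalities

We first combine solutions of $\lambda$-problems into a feasible mixture. This is a standard use of the ellipsoid method, as in the convex decompositions of Carr and Vempala [4].

**Lemma 4.1.** *Fix $Y\subseteq\mathcal U$. Suppose that a polynomial time procedure returns, for every rational $\lambda\in\Lambda$, a set $T$ with $D_\lambda(Y\cup T)\le0$. Then in polynomial time one can find $p\le k+1$ of its outputs $T_1,\dots,T_p$, vectors $v_j\in K(Y\cup T_j)$, and weights $\beta_j\ge0$ of sum 1, such that*
$$\sum_{j=1}^p\beta_jv_j\le0.\tag{3}$$

**Proof.** Along with each output $T$, compute a vertex $v$ of $K(Y\cup T)$ with $\lambda\cdot v\le0$. Let $\delta=1/((k+1)!\,W^{k+1})$. For a nonempty set $V$ of integral vectors in $[-W,W]^k$, put
$$\operatorname{val}(V)=\max_{\lambda\in\Lambda}\min_{v\in V}\lambda\cdot v.$$
By Cramer's rule, $\operatorname{val}(V)$ is either at most 0 or at least $\delta$.

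Consider the polytope of those $\lambda\in\Lambda$ satisfying $\lambda\cdot v\ge\delta$ for every vector $v$ that the procedure can produce. The procedure separates each rational point of $\Lambda$ from this polytope. The ellipsoid method decides emptiness of a rational polytope of bounded facet complexity with polynomially many calls to a separation oracle [10, Chapter 6]. Here it reports that the polytope is empty.

Let $V$ be the set of vectors generated. The same run is valid for the polytope defined by $V$ alone, so $\operatorname{val}(V)<\delta$, and hence $\operatorname{val}(V)\le0$. By the minimax theorem, some convex combination of $V$ is nonpositive. A basic solution of this linear system uses at most $k+1$ vectors. □

Suppose that an algorithm $\mathcal A$ approximates the $\lambda$-problems with ratio $\rho\ge1$.

**Algorithm HEAVY-PART**

1. Set $Y=\emptyset$ and $\ell=\rho$.
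2. Apply Lemma 4.1 to $Y$. In the first phase, use $\mathcal A$ as the procedure. In later phases, use the greedy algorithm for $T\mapsto D_\lambda(Y\cup T)$. Number the resulting sets so that $\beta_1\ge\dots\ge\beta_p$.
3. If $\ell\le24$, return $Y\cup T_1\cup\dots\cup T_p$.
4. Let $g=\lceil p/\ell^2\rceil$. Add $T_1,\dots,T_g$ to $Y$, replace $\ell$ by $2+3\ln\ell$, and go to Step 2.

After the first phase $K(Y)\ne\emptyset$, so the greedy algorithm is always applied to a deficit function. For the next two lemmas, let $O$ be an optimal feasible set, let $C=c(O)$, and assume that $c_i\le C$ for all $i$.

**Lemma 4.2.** *In every phase and for every $\lambda$, the procedure of Step 2 returns a set of cost at most $\ell C$.*

**Proof.** In the first phase this holds because $O$ is feasible for every $\lambda$-problem. Assume it for some phase, with values $Y$ and $\ell$, and let $Y'=Y\cup T_1\cup\dots\cup T_g$. Since the weights are sorted,
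$$\theta:=\beta_1+\dots+\beta_g\ge g/p\ge\ell^{-2}.$$

Fix any $\lambda\in\Lambda$ and put $\Delta=D_\lambda(Y')$. If $\Delta\le0$, the greedy algorithm returns $\emptyset$, so let $\Delta>0$. For $j\le g$, monotonicity gives
$$\lambda\cdot v_j\ge D_\lambda(Y\cup T_j)\ge\Delta.$$
Taking the inner product of (3) with $\lambda$, we get
$$\sum_{j>g}\beta_j\,\lambda\cdot v_j\le-\theta\Delta<0.$$
The weights in this sum total at most 1. Hence some $j>g$ has $\lambda\cdot v_j\le-\theta\Delta$, and then
$$D_\lambda(Y'\cup T_j)\le D_\lambda(Y\cup T_j)\le-\theta\Delta.$$
Also $c(T_j)\le\ell C$ by the induction hypothesis, and $D_\lambda(Y'\cup O)\le0$ by (2).

Apply Lemma 3.1 to $T\mapsto D_\lambda(Y'\cup T)$ with $Z=T_j$. The greedy algorithm pays at most $(2+\ln(\ell/\theta))C\le(2+3\ln\ell)C$, as required for the next phase. □

**Lemma 4.3.** *Algorithm HEAVY-PART returns a feasible set of cost at most $(\rho+6\ln\rho+25k+28)\,C$.*

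**Proof.** For $\ell>24$ we have $2+3\ln\ell\le\ell/2$, so the algorithm stops. Let $S$ be its output, and consider the last phase. For every $\lambda\in\Lambda$, (3) gives $D_\lambda(S)\le\min_j\lambda\cdot v_j\le0$. Thus $S$ is feasible by (2).

By Lemma 4.2, the last phase pays at most $24(k+1)C$. Each earlier phase pays at most
$$g\ell C\le\Bigl(\ell+\frac{k+1}{\ell}\Bigr)C.$$
The values of $\ell$ in the earlier phases exceed 24, and each is at most half of its predecessor. Their sum is therefore at most $\rho+2(2+3\ln\rho)$, and the sum of their reciprocals is at most $1/12$. The total is at most
$$\Bigl(\rho+6\ln\rho+4+\bigl(24+\tfrac1{12}\bigr)(k+1)\Bigr)C,$$
which is within the stated bound for $k\ge1$. □

To arrange that $c_i\le C$, first test whether $\emptyset$ is feasible. If it is not, guess the largest cost in $O$ and delete the costlier elements. A run is abandoned if it meets a $\lambda$ for which the whole remaining universe has positive deficit. Every other run ends in polynomial time with a feasible set, and we keep the cheapest. (The same test, applied to the empty universe through Lemma 4.1, decides whether $\emptyset$ is feasible.) This proves the general theorem.

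**Theorem 4.4.** *Suppose that the $\lambda$-problems of a $k$-dimensional cover system, and of its restrictions to subsets of $\mathcal U$, have a deterministic polynomial time algorithm with ratio $\rho$. Then the system has a deterministic polynomial time algorithm with ratio $\rho+6\ln\rho+25k+28$.*

Together with Theorem 3.2 it gives the main result.

**Theorem 4.5.** *$ILP^c_k$ has a deterministic approximation algorithm with ratio*
$$2\ln N+6\ln(2\ln N+5)+25k+33=O(k+\log N).$$
*No constraint is violated, and the running time is polynomial also when $k$ is part of the input.*

Two extensions follow from the same proof.

- The number $k$ may be replaced by the rank $d\ge1$ of the coefficient matrix of the flow-cost inequalities. The vectors $v_j$ lie in an affine space of dimension $d$, so Carathéodory's theorem gives $p\le d+1$ in Lemma 4.1.
- The coefficients $l_{te}$ may have arbitrary signs, if $N$ is increased by $\sum_e\gamma_e$. Their sign was used only in Lemma 2.4. There one can instead take an integral optimal $y$ and put $s_v=\max\{0,b_v-(By)_v\}$.

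We turn to lower bounds. Set cover on $N$ points is a program with no arcs and total demand $N$. By [7], a ratio $(1-\varepsilon)\ln N$ is therefore NP-hard for every $\varepsilon>0$, already for $k=1$.

For the term $k$ we use *Multicolored Clique*: given a graph on $\nu$ vertices with independent parts $V_1,\dots,V_s$, is there a clique with one vertex in each part? With parameter $s$, this is W[1]-complete, and so equivalent to Clique [8].

**Theorem 4.6.** *Let $\omega$ be a positive, computable, nondecreasing and unbounded function, and let $C_0$ be a constant. Suppose that $ILP^c_k$ has a polynomial time algorithm with ratio $k/\omega(k)+C_0\log(mM)$, even just on programs with $N=1$ and all $c_i=1$. Then Multicolored Clique has a randomized algorithm with running time $f(s)\,\nu^{O(1)}$ for a computable $f$.*

The proof is in Appendix A.2. In particular, under this assumption the bound $O(\log m+\log M)$ of [2] does not extend to arbitrarily many inequalities.

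## 5. Applications

### 5.1. Average cost centers with several budgets

There are $n$ vertices, each a client of unit demand. A center at $i$ costs $c_i$ and can serve $L_i$ clients. Each permitted center–client pair has $k$ nonnegative integer weights, and the $t$-th total weight must be at most $U_t$. We seek a cheapest set of centers admitting such an assignment, where a client may be split among centers. This is a program of $ILP^c_k$ with $N=n$.

**Corollary 5.1.** *The average cost centers problem with $k$ budgets and splittable clients has an approximation algorithm with ratio $2\ln n+O(k+\log\log n)$.*

Since $P(S)$ is integral, the assignment can be given as a lottery over at most $k+1$ unsplit assignments. Each of them respects the loads, and the budgets hold in expectation. For $k=1$ one unsplit assignment suffices.

For $k\ge2$ some relaxation of this kind is unavoidable. Let client $j$ have weights $(w_j,0)$ to one center and $(0,w_j)$ to another, and let both budgets be $\frac12\sum_jw_j$. Deciding whether an unsplit assignment exists is then the Partition problem.

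**Related problems.** The case $k=1$ is the problem CENTER(*sum*) of [2], where the ratio is $O(\log n+\log M)$. For one budget and no load bounds, Lin and Vitter [13] and Young [15] obtain logarithmic ratios while exceeding the budget by a factor $1+\varepsilon$. Chrobak et al. [6] remove the excess for unit center costs, and Young [16] improves their ratio to $1+2\ln(n/\kappa)$ when $\kappa$ centers suffice. Corollary 5.1 has leading term $2\ln n$ with center costs, hard load bounds, and any $k=o(\log n)$ budgets.

### 5.2. Capacitated facility location with side constraints

Now the clients have integral splittable demands of total $N$, and the facilities have hard capacities. The objective is the opening cost plus the service cost, with no metric assumption. The assignment must also obey $k$ flow-cost inequalities.

**Corollary 5.2.** *This problem has an approximation algorithm with ratio $O(k+\log N)$.*

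**Proof.** Try $Q=1,2,4,\dots$ until $Q$ exceeds $N$ times the largest unit service cost. For each $Q$, add the inequality that the service cost is at most $Q$, and apply Theorem 4.5 if the program is feasible. Return the best solution.

Let an optimal solution have opening cost $C^*\ge1$ and service cost $Q^*$. One of the values tried satisfies $Q^*\le Q\le1+2Q^*$. For it, the total cost is at most $O(k+\log N)\,C^*+1+2Q^*$. □

**Related problems.** Without side constraints this is the facility location problem of [2], which has ratio $O(\log n+\log M)$ there.

### 5.3. Matroids with several targets

Theorem 4.4 is not confined to flows. Take a matroid of rank $N\ge1$, given by an independence oracle, with $k$ integer weight functions and $k$ integer targets. Buying $i\in\mathcal U$ makes a subset $E_i$ of the ground set available. We seek a cheapest $S$ such that some lottery over available independent sets reaches all $k$ targets in expectation.

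**Corollary 5.3.** *This problem has an approximation algorithm with ratio $O(k+\log N)$.*

**Proof.** Let $K(S)$ be the convex hull of the vectors (targets minus weights) of the available independent sets. Weighted matroid rank is nondecreasing and submodular, so this is a cover system.

For a $\lambda$-problem, scaled to integers, let $-\varphi(S)$ be the largest weight of an available independent set, and let $-U$ be the target. Follow the proof of Theorem 3.2 with $R=\emptyset$. In place of the rental arcs, give each matroid element in $\bigcup_{i\in\mathcal U}E_i$ a parallel copy that is always available and whose weight is smaller by $2\sigma$. An optimal independent set has at most $N$ elements. This gives both $h(\emptyset)\le\varphi(\mathcal U)+2\sigma N$ and the set $Z$, and the rest of that proof is unchanged. Theorem 4.4 now applies with $\rho=2\ln N+5$. □

## Appendix A

### A.1. Proof of Lemma 2.3

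Monotonicity is clear. If $P(S)\neq\emptyset$, linear programming duality gives
$$\varphi(S)=\max_{\pi\ge0}\{G(\pi)-a(S)\cdot\pi\},\qquad G(\pi)=b\cdot\pi-\sum_{e=(u,v)}\gamma_e\max\{0,\pi_v-\pi_u-w_e\}.$$
Let $\pi$ and $\pi'$ be optimal for $S$ and $T$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Each term subtracted in $G$ is a convex function of a difference of two coordinates, so
$$G(\pi\wedge\pi')+G(\pi\vee\pi')\ge G(\pi)+G(\pi').$$
Checking each element separately and using $a_i\ge0$, we also have
$$a(S\cup T)\cdot(\pi\wedge\pi')+a(S\cap T)\cdot(\pi\vee\pi')\le a(S)\cdot\pi+a(T)\cdot\pi'.$$
Subtracting gives $\varphi(S\cup T)+\varphi(S\cap T)\ge\varphi(S)+\varphi(T)$. □

### A.2. Proof of Theorem 4.6

We build a linear system that has a very sparse nonnegative solution if there is a clique, and no moderately sparse one otherwise. We then compress its equations into few flow-cost inequalities. The hardness of finding sparse approximate solutions is studied in [3]. Parameterized gaps for lists of labels appear in [11], and hashing is used to create parameterized gaps in [12], among others. The argument below is self-contained.

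Let $s\ge2$, and let $F\ge s$ be an integer fixed later. A *transversal* is a set with one vertex in each part. Put $J=2s^2F^s$ and $Q=4s\nu J^2$.

**Fingerprints.** A *test* is a pair $\tau=(i,j)$ with $1\le i\le s$ and $1\le j\le2s$. It reads the parts in cyclic order starting from $V_i$, and it has a random layered multigraph $\Gamma_\tau$.

- Layer 0 is a source and layer 1 is $V_i$. The arc from the source to $u$ has label $u$.
- Layers $2,\dots,s$ are copies of $\{1,\dots,Q\}$.
- For $1\le h<s$, each node of layer $h$ has one outgoing arc labelled $u$ for every vertex $u$ of the $(h+1)$-st part read. Its head is a uniformly random node of layer $h+1$.

All choices are independent. Each transversal labels a unique path from the source to the last layer. The end of this path is its *fingerprint*.

For a vertex set $X$ meeting every part, let $\Gamma_\tau[X]$ be the union of the paths of the transversals contained in $X$, with the source removed. Its *excess* is the sum of (indegree $-\,1$) over its nodes in layers $2,\dots,s$.

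**Claim A.1.** *With probability at least $2/3$, the following holds for every $i$ and every $X$ that meets all parts and has $|X|\le F$. The excesses of the graphs $\Gamma_{(i,j)}[X]$, $1\le j\le2s$, sum to less than $|X|$.*

**Proof.** Fix $X$ and $i$, and let $t=|X|$. The $2s$ graphs have at most $J$ arcs in total. Expose these arcs one at a time, layer by layer. The total excess counts the arcs whose head had already been reached. Each arc has this property with conditional probability at most $J/Q$. So the total excess is at least $t$ with probability at most $(J^2/Q)^t=(4s\nu)^{-t}$. A union bound gives failure probability at most $s\sum_{t\ge1}\nu^t(4s\nu)^{-t}\le1/3$. □

**The linear system.** All variables are nonnegative. There is a variable $\xi_u$ for each vertex $u$. For each test $\tau$ and each possible fingerprint $z$, there are variables

- $\eta^{\tau z}_u$ for the vertices $u$;
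- $\mu^{\tau z}_{uv}$ for the edges $uv$;
- $f^{\tau z}_e$ for the arcs $e$ of $\Gamma_\tau$, except those entering a last-layer node other than $z$.

For all $\tau$, $z$ and $u$ we impose
$$\xi_u=\sum_{z'}\eta^{\tau z'}_u,\tag{A.1}$$
$$\eta^{\tau z}_u=\sum_{v\in V_i,\ uv\text{ an edge}}\mu^{\tau z}_{uv}\qquad\text{for each part }V_i\not\ni u,\tag{A.2}$$
$$\eta^{\tau z}_u=\sum_{e\text{ labelled }u}f^{\tau z}_e.\tag{A.3}$$
We also require $f^{\tau z}$ to be conserved at the nodes of layers $1,\dots,s-1$. Write this homogeneous system as $Hy=0$, $y\ge0$. The matrix $H$ has $n$ columns, where $F\le n\le(s\nu F^s)^{O(1)}$. Each column has at most $2s^2$ nonzero entries, all equal to $\pm1$.

**Claim A.2.** *If some transversal is a clique, the system has a nonzero solution with support of size at most $5s^4$. If none is, and the event of Claim A.1 holds, every nonzero solution has support of size greater than $F$.*

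**Proof.** Given a clique, set $\xi_u=1$ on its vertices. For each test, let $z$ be its fingerprint, and set to 1 the variables of its vertices, its edges and its path. The support has size $s+2s^2\bigl(2s+\binom s2\bigr)\le5s^4$.

Now suppose that no transversal is a clique, and take a nonzero solution with support of size at most $F$. Let
$$X=\{u:\xi_u>0\},\qquad X^{\tau z}=\{u:\eta^{\tau z}_u>0\}\subseteq X.$$
If $\xi$ vanished, all variables would vanish, so $X\ne\emptyset$.

Consider a nonempty $X^{\tau z}$. By (A.2), each of its vertices has a neighbor within $X^{\tau z}$ in every other part. So $X^{\tau z}$ meets all parts, and it is not a transversal, since it would then be a clique. By (A.3) and path decomposition of $f^{\tau z}$, each vertex of $X^{\tau z}$ lies in a transversal inside $X$ with fingerprint $z$. Hence at least two transversals inside $X$ have fingerprint $z$.

Choose $i$ with $|X\cap V_i|\ge|X|/s$, and let $\tau=(i,j)$. Consider a weakly connected component of $\Gamma_\tau[X]$ with $d\ge1$ nodes in layer 1. Its excess equals its number of arcs minus its number of nodes, plus $d$. By connectivity this is at least $d-1$.

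The excess is also at least 1. Indeed, take a layer-1 node $u$ of the component. By (A.1), $u\in X^{\tau z}$ for some $z$. This $z$ lies in the component and is reached by two different paths, which must merge at a node of indegree at least 2.

So each component has excess at least $d/2$, and $\Gamma_\tau[X]$ has excess at least $|X|/(2s)$. Summing over the $2s$ values of $j$ contradicts Claim A.1. □

**Compression.** Let $R$ be a matrix with $2F$ rows and one column for each row of $H$. Its entries are independent and uniform in $\{1,\dots,24n\}$.

**Claim A.3.** *With probability at least $5/6$, $R$ is injective on the span of every $F$ columns of $H$.*

**Proof.** Fix such a span and expose the rows of $R$ one at a time. While the kernel inside the span is nonzero, the next row fails to reduce its dimension with probability at most $1/(24n)$. A nonzero final kernel requires more than $F$ failures among the $2F$ rows. This has probability at most $4^F(24n)^{-F}$. There are at most $n^F$ spans. □

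Let $L=48s^2n$, which bounds the absolute values of the entries of $RH$. Form the program
$$\begin{aligned}
\min\quad&\sum_{i=1}^n x_i\\
\text{s.t.}\quad&\sum_iy_i\ge1,\qquad x_i-y_i\ge0\quad\text{for }1\le i\le n,\\
&\sum_i\bigl(L\pm(RH)_{ti}\bigr)y_i\le L\quad\text{for }1\le t\le2F\text{ and both signs},\\
&x_i\in\{0,1\},\quad0\le y_i\le1.
\end{aligned}$$
It belongs to $ILP^c_k$ with $k=4F$, $N=1$, $m=n+1$ and $M\le2L$. Adding the two inequalities for any $t$ shows that the conditions on $y$ amount to $\sum_iy_i=1$, $RHy=0$ and $0\le y\le x$.

If there is a multicolored clique, scaling the solution of Claim A.2 shows that the optimum is at most $5s^4$. If there is none, then with probability at least $1/2$ no feasible set has size at most $F$.

Finally, take $F=\max\{F_0(s),\lceil\log^2\nu\rceil\}$. Then $\log(mM)=O(s\log F+\sqrt F)$. Hence a sufficiently large computable $F_0(s)\ge s$ ensures that
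$$5s^4\Bigl(\frac{4F}{\omega(4F)}+C_0\log(mM)\Bigr)\le F.$$
Test the program for feasibility by linear programming, and reject if it is infeasible. Otherwise run the assumed algorithm, and accept if it returns a set of size at most $F$. A graph with a multicolored clique is always accepted. Any other graph is rejected with probability at least $1/2$. Since $F^s\le f_0(s)\,\nu$ for a computable $f_0$, the running time is $f(s)\,\nu^{O(1)}$. □
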